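\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\var}{\mathtt{var}}
\newcommand{\cla}{\mathtt{cla}}
\newcommand{\ps}{\mathtt{ps}}
\newcommand{\bigoh}{\mathcal{O}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Nm}{\operatorname{Nm}}

\title{On Satisfiability Problems with a Faulty Linear Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaspers, Papadimitriou, S\ae ther and Telle \cite{GPST} showed that \#SAT and weighted \textsc{MaxSAT} are fixed-parameter tractable in $k$, given a way to turn the incidence graph into an interval bigraph by adding at most $k$ edges to each clause. We ask which other patterns of added edges, or \emph{faults}, can be tolerated. For a bipartite graph $H$, let $\lambda(H)$ be the largest number of maximal bicliques in a subgraph of $H$. Given faults that fit inside $H$ and make the incidence graph an interval bigraph, or merely chordal bipartite, we solve both problems in time $\lambda(H)^{\bigoh(1)}$ times a polynomial. We also get single-exponential algorithms for $k$ faults per variable and for $k$-degenerate faults. Conversely, for \emph{every} $H$, the worst-case $\ps$-width of interval formulas with faults inside $H$ is $\lambda(H)^{\Theta(1)}$, up to polynomial factors. A family of patterns guarantees DNNFs of quasi-polynomial size if and only if $\lambda$ is quasi-polynomial on it. The same condition characterizes quasi-polynomial time, provided that for some $\varepsilon>0$ SAT needs circuits of size $2^{s^\varepsilon}$ at all large input sizes $s$. Finally, SAT with $K_{t,t}$-free faults is $W[1]$-hard in $t$.
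\end{abstract}

\section{Introduction}

Satisfiability becomes easy when variables and clauses are laid out along a line. S\ae ther, Telle and Vatshelle \cite{STV} solved \#SAT and weighted \textsc{MaxSAT} in polynomial time when the incidence graph is an interval bigraph, by dynamic programming over a decomposition of small $\ps$-width. Exact linear structure is fragile, however: erasing one literal can destroy it.

Gaspers, Papadimitriou, S\ae ther and Telle \cite{GPST} therefore allowed \emph{faults}, edges that must be added to the incidence graph to make it an interval bigraph. A formula is \emph{$k$-interval} if $k$ faults per clause suffice. For such a formula with $m$ clauses and $n$ variables they bounded the $\ps$-width by $m2^k+1$. Given a suitable ordering, this yields running time $\bigoh(m^34^k(m+n))$. Their proof replaces each clause by its $2^k$ extensions to the missing variables. It has no counterpart for $k$ faults per \emph{variable}, where one clause may miss almost everything.

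Other work enlarges the fault-free class. Interval bigraphs are chordal bipartite, and formulas with chordal bipartite incidence graphs are called $\beta$-acyclic. On these, SAT \cite{OPS} and \#SAT \cite{BCM,Capelli} are polynomial although the $\ps$-width can be superpolynomial \cite{BCM}. Departures from $\beta$-acyclicity have been measured by backdoors \cite{OPS}, point-width \cite{CRZ} and nest-set width \cite{Lanzinger}. To our knowledge, the graph formed by the faults themselves has not been studied beyond the degree bound of \cite{GPST}.

We take that graph as our object and ask three questions.
\begin{enumerate}
\item Can the faults be charged to variables instead of clauses? More generally, which patterns of faults are harmless?
\item If only an order of the clauses and an order of the variables are known, can a best set of faults be found?
\item Is there one property of a pattern that accounts for both tractability and hardness?
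\end{enumerate}

Our answers use the number $\lambda(H)$, the largest number of maximal bicliques in a subgraph of the pattern $H$.
\begin{enumerate}
\item Given faults that fit in $H$ and make the formula $\beta$-acyclic, we solve \#SAT and weighted \textsc{MaxSAT} in time $\lambda(H)^{\bigoh(1)}$ times a polynomial. The same algorithm is single-exponential in the number of faults per variable, and in the degeneracy of the fault graph (Theorem~\ref{alg}, Corollary~\ref{times}).
\item Two linear orders determine a single set of faults, computable in polynomial time, that is at least as good as every way of merging them (Theorem~\ref{merge}).
\item For every $H$, the worst-case $\ps$-width of interval formulas with faults in $H$ is $\lambda(H)^{\Theta(1)}$, up to polynomial factors (Theorem~\ref{width}). Once $\lambda(H)$ is slightly superpolynomial in the size of $H$, such formulas can encode arbitrary formulas with $\Omega(\log\lambda(H)/\log\log\lambda(H))$ variables and clauses (Theorem~\ref{embed}). This gives dichotomies over all families of patterns. Those for $\ps$-width and DNNF size are unconditional, and the one for running time assumes a circuit lower bound for SAT (Corollary~\ref{dich}).
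\item Excluding $K_{t,t}$ from the faults gives polynomial time for each fixed $t$, but SAT is $W[1]$-hard in $t$ (Theorem~\ref{hard}).
\end{enumerate}
In seeking lower bounds for every pattern we follow the example of Marx's theorem on treewidth \cite{Marx}, although the proofs are unrelated.

\subsection*{Definitions and Background}

A CNF formula $F$ has a set $\var$ of $n$ variables and a list $\cla$ of $m$ clauses. We allow unused variables and empty or repeated clauses, but no clause contains a variable twice. Every bigraph has a clause side and a variable side, and subgraphs respect the sides. Logarithms are binary, and $\bigoh^*$ hides factors polynomial in the input size.

An \emph{interval bigraph} has a real interval for each vertex, with a clause and a variable adjacent exactly when their intervals meet. A bigraph is \emph{chordal bipartite} if every cycle of length at least six has a chord. Both classes can be described by orderings.

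\begin{lemma}[\cite{HH}]\label{hh}
A bigraph is an interval bigraph if and only if it has an \emph{interval ordering}. This is a total order of all vertices in which, whenever $u<v<w$, the vertices $u,v$ are on the same side and $uw$ is an edge, $vw$ is an edge too.
\end{lemma}

\begin{lemma}[\cite{HKS,Lubiw}]\label{gamma}
A bigraph is chordal bipartite if and only if its two sides have \emph{$\Gamma$-free orders}, meaning that for all clauses $c<d$ and variables $x<y$,
\begin{equation}\label{rule}
\text{if $cx$, $cy$ and $dx$ are edges, then $dy$ is an edge.}
\end{equation}
Such orders can be found in polynomial time.
\end{lemma}

A partition of $\var\cup\cla$ into two parts has two \emph{crossing subformulas}. Each consists of the clauses of one part restricted to the variables of the other. The \emph{$\ps$-value} of a formula is the number of sets that arise as the set of clauses falsified by an assignment. Consider a tree with leaf set $\var\cup\cla$ and inner nodes of degree three. Each edge induces a partition, and the width of the tree is the largest $\ps$-value of a resulting crossing subformula. The \emph{$\ps$-width} of $F$ is the least width of such a tree \cite{STV}.

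A \emph{DNNF} is a circuit of $\wedge$- and $\vee$-gates over literals and constants in which the inputs of each $\wedge$-gate mention disjoint sets of variables. Both exhaustive DPLL and the usual dynamic programming algorithms implicitly build DNNFs, see \cite{Capelli}. We use two results of Bova, Capelli, Mengel and Slivovsky. The formulas in the first come from bounded-degree expanders.

\begin{lemma}[\cite{BCMS14,BCMS15}]\label{bova}
For all large $s$ there is a CNF formula $\psi_s$ with $s$ variables and $s$ clauses whose DNNFs have size $2^{\Omega(s)}$. Every formula of $\ps$-width $p$ has a DNNF of size $\bigoh(p^3(m+n))$. Hence $\psi_s$ has $\ps$-width $2^{\Omega(s)}$.
\end{lemma}

\section{Fault Patterns}

\begin{definition}
A \emph{completion} of $F$ is a chordal bipartite graph $I$ obtained by adding edges to the incidence graph of $F$. It is an \emph{interval completion} if $I$ is an interval bigraph. The added edges are the \emph{faults}, and with their endpoints they form the \emph{fault graph}. The faults \emph{fit in} a bigraph $H$ if the fault graph is isomorphic to a subgraph of $H$.
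\end{definition}

It matters which side pays for the faults. Take the clauses $X=x_1\vee\dots\vee x_p$, $Y=y_1\vee\dots\vee y_p$ and $c_i=x_i\vee y_i$ for $i\le p$. Joining $X$ and $Y$ to all variables gives an interval completion with one fault per variable. Now consider any completion with at most $k<p/2$ faults per clause. There are $p-2k$ indices $i$ for which neither $Xy_i$ nor $Yx_i$ is added. For any two of them, the cycle $Xx_ic_iy_iYy_jc_jx_j$ needs a chord at $c_i$ or $c_j$, and no chord serves two pairs. So $\binom{p-2k}{2}\le k(p-2k)$, that is, $k\ge(p-1)/4$.

For a set $Z$ on one side of a bigraph, $N(Z)$ denotes the set of \emph{common} neighbors of $Z$. For empty $Z$ this is the whole other side.

\begin{definition}
A \emph{maximal biclique} of $H$ is a pair $(A,B)$ of a clause set and a variable set, possibly empty, with $A=N(B)$ and $B=N(A)$. Let $\mu(H)$ be their number, and let $\lambda(H)$ be the maximum of $\mu(H')$ over all subgraphs $H'$ of $H$. Let $t(H)$ be the largest $t$ such that $H$ contains $K_{t,t}$.
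\end{definition}

Removing a perfect matching from $K_{t,t}$ leaves $2^t$ maximal bicliques, so $\lambda(H)\ge 2^{t(H)}$. Our algorithm depends on the faults through the following notion.

\begin{definition}
For an integer $q\ge0$, a set of clauses is \emph{$q$-loose} if it is empty or has more than $q$ common neighbors in the fault graph. The number of $q$-loose sets is denoted $L_q$.
\end{definition}

\begin{theorem}\label{alg}
Given a CNF formula and a completion of it, we can solve \#SAT and weighted \textsc{MaxSAT}, and construct an equivalent DNNF, in time $\bigoh^*(\min_q 2^qL_q^4)$.
\end{theorem}

The proof is in Section~\ref{s:alg}. Here are its consequences for particular patterns.

\begin{corollary}\label{times}
The running time in Theorem~\ref{alg} is
\begin{enumerate}
\item[(a)] $\bigoh^*(\lambda(H)^9)$ if the faults fit in $H$;
\item[(b)] $\bigoh^*(2^k)$ if each clause has at most $k$ faults;
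\item[(c)] $\bigoh^*(16^k)$ if each variable has at most $k$ faults;
\item[(d)] $\bigoh^*(32^k)$ if the fault graph is $k$-degenerate;
\item[(e)] $\bigoh^*((m+1)^{5t})$ if the fault graph has no $K_{t,t}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let $q=t(H)$ and work in $H$. A nonempty $q$-loose set $A$ lies in the clause side of the maximal biclique $(N(N(A)),N(A))$. Its variable side has more than $q$ vertices, so its clause side has at most $q$. Thus
\begin{equation}\label{loose}
2^q\le\lambda(H)\qquad\text{and}\qquad L_q\le 1+\mu(H)(2^q-1)\le\lambda(H)^2 .
\end{equation}
(b) We have $L_k=1$.

(c) We have $L_0\le1+n2^k$.

(d) We argue as in Eppstein's listing of bicliques \cite{Eppstein}. Order the fault graph so that each vertex has at most $k$ later neighbors. If $A$ is nonempty and $k$-loose, the first vertex of $A\cup N(A)$ cannot be a clause. So $A$ consists of later neighbors of one variable, and $L_k\le1+n2^k$.

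(e) A $(t-1)$-loose set has fewer than $t$ clauses, so $L_{t-1}\le(m+1)^{t-1}$.
\end{proof}

For \#SAT, part (b) can also be obtained by padding clauses as in \cite{GPST} and applying \cite{BCM}. For interval completions, a bound like (e) also follows from the induced matching bound of \cite{STV}.

Part (e) covers heavy random damage. Erase each literal occurrence of a $\beta$-acyclic formula independently with a fixed probability $\rho<1$. The faults contain $K_{t,t}$ with probability at most $(mn)^t\rho^{t^2}$. Given the original incidence graph, the running time is therefore $\bigoh^*((m+n)^{\bigoh(\log(m+n))})$ with high probability. This holds even if signs and weights are chosen after the erasures.

We turn to the converse. The next theorem, proved in Section~\ref{s:width}, determines how far the method of \cite{STV,GPST} reaches.

\begin{theorem}\label{width}
There is a constant $\gamma>0$ such that the following holds for every bigraph $H$ on $h\ge2$ vertices. Among formulas with an interval completion whose faults fit in $H$,
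\begin{enumerate}
\item[(a)] every formula has $\ps$-width at most $(m+1)\lambda(H)^3$, and
\item[(b)] some formula with $m+n\le h$ has $\ps$-width at least $\gamma\lambda(H)^\gamma/h$.
\end{enumerate}
\end{theorem}

Large width does not by itself make a formula hard. In Section~\ref{s:hard} we show that a pattern with large $\lambda$ also has room for arbitrary formulas, and that biclique-free faults cannot replace degenerate ones in Corollary~\ref{times}(d) unless $\mathrm{FPT}=W[1]$.

\begin{theorem}\label{embed}
There is a constant $C$ with the following property. Let $s\ge2$, and let $H$ be a bigraph with $h\le2^s$ vertices and $\lambda(H)\ge s^{Cs}$. Every CNF formula $\psi$ with $s$ variables and $s$ clauses can be transformed into a formula $F$ and an interval completion whose faults fit in $H$, such that
\begin{enumerate}
\item[(a)] $F$ and $\psi$ have the same number of models, and
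\item[(b)] if $F$ has a DNNF of size $D$, then $\psi$ has one of size $D+\bigoh(h^2)$.
\end{enumerate}
The transformation takes time $h^{\bigoh(1)}$, given advice of length $h^{\bigoh(1)}$ that depends only on $H$ and $s$.
\end{theorem}

If $\lambda(H)\ge h^{C'\log\log h}$ for a suitable constant $C'$, and $h\ge4$, then the largest $s$ with $s^{Cs}\le\lambda(H)$ satisfies $h\le2^s$. This $s$ is $\Theta(\log\lambda(H)/\log\log\lambda(H))$.

\begin{theorem}\label{hard}
Given a CNF formula and an interval completion whose fault graph has no $K_{t,t}$, deciding satisfiability is $W[1]$-hard parameterized by $t$.
\end{theorem}

Now let $\HH$ be any family of bigraphs. An \emph{$\HH$-instance} is a formula together with a completion whose faults fit in some member of $\HH$ with at most $m+n$ vertices. It is an \emph{interval} $\HH$-instance if the completion is an interval completion. We measure the growth of $\lambda$ on $\HH$ against the number $h$ of vertices, and quasi-polynomial means $2^{(\log h)^{\bigoh(1)}}$. For running times we use the following hypothesis.
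\begin{quote}
$(*)$ There is an $\varepsilon>0$ such that, for all large $s$, circuits deciding satisfiability of CNF formulas with $s$ variables and $s$ clauses have size at least $2^{s^\varepsilon}$.
\end{quote}
It refers to circuits and to all large $s$ because $\HH$ may be undecidable and arbitrarily sparse. We do not use the Exponential Time Hypothesis, of which a refutation has been announced \cite{Ring}. Hypothesis $(*)$ is compatible with algorithms running in time $2^{o(s)}$.

\begin{corollary}\label{dich}
Let $\HH$ be a family of bigraphs.
\begin{enumerate}
\item[(a)] Interval $\HH$-instances have polynomial $\ps$-width if and only if $\lambda$ is polynomial on $\HH$.
\item[(b)] $\HH$-instances have DNNFs of quasi-polynomial size if and only if $\lambda$ is quasi-polynomial on $\HH$.
\item[(c)] Assume $(*)$. Each of SAT, \#SAT and weighted \textsc{MaxSAT} is solvable in quasi-polynomial time on $\HH$-instances if and only if $\lambda$ is quasi-polynomial on $\HH$.
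\end{enumerate}
Parts (b) and (c) also hold for interval $\HH$-instances.
\end{corollary}

\begin{proof}
The upper bounds are Theorem~\ref{width}(a) and Corollary~\ref{times}(a). For the lower bounds we pad formulas with unused variables until $m+n\ge h$. This preserves satisfiability and lowers neither $\ps$-width nor DNNF size. Part (a) then follows from Theorem~\ref{width}(b).

If $\lambda$ is not quasi-polynomial, $\HH$ contains a sequence of bigraphs along which $\lambda\to\infty$ and $\log h=(\log\lambda)^{o(1)}$. Theorem~\ref{embed} applies to all but finitely many of them, with values $s\to\infty$ such that $\log h=s^{o(1)}$. Any quantity quasi-polynomial in $h$ is then $2^{s^{o(1)}}$. DNNFs of this size would contradict Lemma~\ref{bova}. An algorithm with this running time, with the advice hardwired, would give circuits contradicting $(*)$.
\end{proof}

\section{Working from Two Linear Orders}

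Suppose that the input has an order of the clauses and an order of the variables, but no completion. The greedy algorithm of \cite{GPST} merges the orders so as to minimize the number of faults per clause. One might expect each new measure of faults to need its own merging algorithm. Since Theorem~\ref{alg} accepts all chordal bipartite completions, one construction serves for all of them.

\begin{theorem}\label{merge}
Given a CNF formula, an order of $\cla$ and an order of $\var$, we can compute in polynomial time a completion $I^*$ that is contained in every completion for which these orders are $\Gamma$-free. In particular, $I^*$ is contained in every interval completion that has an interval ordering extending both orders.
\end{theorem}

\begin{proof}
Start with the incidence graph, and add the edge $dy$ whenever \eqref{rule} is violated. This stops after at most $mn$ additions, and the result $I^*$ is a completion by Lemma~\ref{gamma}. By induction, each added edge belongs to every supergraph satisfying \eqref{rule}.

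It remains to check that an interval ordering satisfies \eqref{rule}. Let $c<d$ and $x<y$, and let $cy$ and $dx$ be edges. If $y<d$, apply Lemma~\ref{hh} to $x<y<d$. Otherwise apply it to $c<d<y$. In both cases $dy$ is an edge.
\end{proof}

Removing faults cannot increase any $L_q$. So the two orders suffice to achieve each bound of Corollary~\ref{times} that holds for some merged ordering.

\section{Proof of Theorem \ref{alg}}\label{s:alg}

Let $I$ be the completion, with $\Gamma$-free orders $c_1<\dots<c_m$ and $x_1<\dots<x_n$. Adjacency and connectivity refer to $I$. We describe the algorithm for one value of $q$, and run it for $q=0,\dots,n$ in parallel. Write $L=L_q$, and say loose for $q$-loose. Subsets of loose sets are loose.

We recurse on the connected subgraphs that Capelli \cite{Capelli} uses for fault-free formulas, with tables like those used for incidence treewidth \cite{SS}. The new ingredient is the rule for choosing whether to remove a clause or a variable. We remove clauses until those still waiting to be satisfied have at most $q$ faults in common. At that point they determine all but $q$ bits of the relevant assignment, and we can afford to branch on a variable.

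A \emph{piece} is the vertex set of a component of $I[\{c_1,\dots,c_i,x_1,\dots,x_j\}]$ for some $i,j\ge0$. Let $\partial P$ be the set of vertices outside $P$ with a neighbor in $P$. The following lemma is a two-sided form of \cite[Theorem 3]{Capelli}.

\begin{lemma}\label{piece}
There are at most $mn+m+n$ pieces. Let $P$ be a piece with at least two vertices, last clause $c$ and last variable $x$. Then the components of $P-c$ and of $P-x$ are pieces. Moreover, every clause in $\partial P$ is adjacent to $x$ and to every variable in $\partial P$.
\end{lemma}

\begin{proof}
The piece $P$ is the component containing $c$ in the graph induced by the clauses up to $c$ and the variables up to $x$. This gives the first two claims. It also shows that the clauses of $\partial P$ come after $c$, and its variables after $x$.

We show that in any connected set with at least two vertices, the last clause and the last variable are adjacent. Let $d_1y_1d_2y_2\dots d_ky_k$ be a shortest path from the former to the latter within the set, and suppose $k\ge2$. We have $d_2<d_1$. If $d_{i+1}<d_i$, then $y_{i+1}<y_i$, as otherwise \eqref{rule} gives the chord $d_iy_{i+1}$. If $y_{i+1}<y_i$ and $i+2\le k$, then $d_{i+2}<d_{i+1}$, as otherwise \eqref{rule} gives the chord $d_{i+2}y_i$. Hence $y_k<y_1$, a contradiction.

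For a clause $d$ and a variable $y$ in $\partial P$, apply this to $P\cup\{d\}$ and to $P\cup\{d,y\}$.
\end{proof}

We work in a commutative semiring, with weights $w_v(0)$ and $w_v(1)$ for each $v\in\var\cup\cla$. Writing $\alpha(v)$ for the truth value of $v$ under an assignment $\alpha$, we compute
\[
\sum_{\alpha}\ \prod_{v\in\var\cup\cla}w_v(\alpha(v)).
\]
For \#SAT, use the integers with $w_c(0)=0$ for each clause $c$ and all other weights $1$. For \textsc{MaxSAT}, use $(\max,+)$ with $w_c(1)$ the weight of $c$ and all other weights $0$.

A \emph{state} is a triple $(P,A,\tau)$. Here $P$ is a piece, $\tau$ is an assignment of the variables in $\partial P$, and $A$ is a set of clauses in $\partial P$, none of which has a literal made true by $\tau$. The \emph{table} of the state has, for each $S\subseteq A$, the entry
\[
T(S)=\sum_\alpha\ \prod_{v\in P}w_v\big((\alpha\cup\tau)(v)\big).
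\]
The sum is over the assignments $\alpha$ of the variables in $P$ that, among the clauses of $A$, satisfy exactly those in $S$. This is well defined because all variables of a clause in $P$ lie in $P\cup\partial P$. The answer is the product of the entries $T(\emptyset)$ of the states $(P,\emptyset,\emptyset)$, over the components $P$ of $I$.

To compute a table we remove a vertex from $P$ and update $(A,\tau)$ to a pair $(A',\tau')$, as specified below. Each remaining component $P_i$, $1\le i\le r$, gets the state $(P_i,A'\cap\partial P_i,\tau'|_{\partial P_i})$. Their tables $T_i$ are combined into
\[
T'(S)=\sum_{S_1\cup\dots\cup S_r=S}\ \prod_{i=1}^rT_i(S_i)\qquad(S\subseteq A').
\]
Taking the components one at a time, this needs $\bigoh((r+1)4^{|A'|})$ operations. For $r=0$, the entry $T'(\emptyset)$ is the semiring's one and all other entries are its zero. There are two kinds of step.

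\begin{itemize}
\item \emph{Clause step.} Remove the last clause $c$, and let $\tau'=\tau$. If $\tau$ satisfies $c$, let $A'=A$; then $T(S)=w_c(1)T'(S)$. Otherwise let $A'=A\cup\{c\}$; then
\[
T(S)=w_c(0)\,T'(S)+w_c(1)\,T'(S\cup\{c\}).
\]
\item \emph{Variable step.} Remove the last variable $x$. For $b\in\{0,1\}$, let $A_b$ be the set of clauses in $A$ satisfied by $x=b$. Compute the combined table $T'_b$ for $A'=A\setminus A_b$ and $\tau'=\tau\cup\{x\mapsto b\}$. Then
\[
T(S)=\sum_{b\,:\,A_b\subseteq S}w_x(b)\,T'_b(S\setminus A_b).
\]
\end{itemize}
Both recurrences follow from distributivity, since a clause in one component has no variable in another. A piece with one vertex takes the only step available to it. \emph{Any other piece takes a clause step if $A$ is loose, and a variable step if not.} Tables are stored, so that each is computed once.

\begin{lemma}\label{states}
The recursion reaches $\bigoh^*(2^qL^2)$ states, and $2^{|A'|}\le2L$ in every step.
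\end{lemma}

\begin{proof}
Let $\mathcal A$ be the family of sets obtained by adding at most one clause to a loose set. It is closed under subsets and has at most $(m+1)L$ members. A clause is only ever added to a loose set, so all sets $A$ and $A'$ belong to $\mathcal A$. A loose set has at most $L$ subsets, which gives $2^{|A'|}\le2L$.

Define a family $\mathcal T$ of assignments of $\var$ as follows. Choose a set $A\in\mathcal A$ that is not loose. Give each variable occurring in $A$ the value that falsifies its first occurrence there. Give arbitrary values to the at most $q$ common neighbors of $A$ in the fault graph, and $0$ to all other variables. Finally flip at most one variable. We also put the all-zero assignment in $\mathcal T$. Then $|\mathcal T|=\bigoh^*(2^qL)$.

We claim that every $\tau$ reached is a restriction of a member of $\mathcal T$. This holds initially and is preserved by clause steps. Pieces with one vertex create no further states. So consider a variable step on a larger piece $P$, where $A$ is not loose. By Lemma~\ref{piece}, each variable $y\in\partial P$ is adjacent in $I$ to all of $A$. Hence $y$ either occurs in a clause of $A$ or is a common neighbor of $A$ in the fault graph. In the first case $\tau(y)$ falsifies every occurrence of $y$ in $A$, by the definition of a state. Thus $\tau$ is a restriction of an assignment built from $A$ without a flip. The flip accounts for the value given to $x$, and the claim follows.

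A state is therefore determined by a piece, a member of $\mathcal A$ and a member of $\mathcal T$.
\end{proof}

Each state costs $\bigoh^*(L^2)$ operations on numbers of polynomial length, so the total time is $\bigoh^*(2^qL^4)$.

For the DNNF, use the semiring of Boolean functions under $\vee$ and $\wedge$. Set $w_x(1)=x$ and $w_x(0)=\neg x$ for variables, and $w_c(b)=b$ for clauses, and record each operation as a gate. The table of a piece $P$ mentions only variables of $P$, so the factors of each product mention disjoint sets of variables. This completes the proof of Theorem~\ref{alg}.

\section{Proof of Theorem \ref{width}}\label{s:width}

Part (a) follows from \eqref{loose} and the next lemma. With at most $k$ faults per clause we have $L_k=1$, and the lemma gives exactly the bound $m2^k+1$ of \cite{GPST}.

\begin{lemma}
A formula with an interval completion has $\ps$-width at most $L_q(m2^q+1)$ for every $q$.
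\end{lemma}

\begin{proof}
Attach the vertices to a path in the order given by an interval ordering of the completion $I$. Partitions that cut off a single vertex have $\ps$-value at most two. Every other partition separates a prefix of the ordering from a suffix. Consider one of its crossing subformulas, with variable set $Y$.

By Lemma~\ref{hh}, the $I$-neighborhoods in $Y$ of its clauses are nested. Indeed, if $Y$ lies in the prefix, each neighborhood is a final segment of $Y$. If $Y$ lies in the suffix, later clauses have larger neighborhoods. List the clauses by decreasing neighborhood.

Let $U$ be the set of clauses falsified by an assignment $\alpha$ of $Y$. At most $L_q$ such sets are $q$-loose. If $U$ is not, let $A$ be its shortest initial segment that is not $q$-loose, and let $d$ be the last clause of $A$. There are at most $mL_q$ choices for $A$. A variable of $Y$ adjacent to $d$ in $I$ is adjacent to all of $A$. So either it occurs in $A$ and its value is forced, or it is one of at most $q$ common neighbors of $A$ in the fault graph. Hence $A$ and $q$ further bits determine $\alpha$ on the neighborhood of $d$. This neighborhood contains all variables of the clauses listed after $d$, so $U$ is determined.
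\end{proof}

For the lower bound, associate a formula $F_H$ with each bigraph $H$. Its variables are the variable vertices of $H$. For each clause vertex $c$, it has the disjunction of the variables \emph{not} adjacent to $c$. Setting exactly the variables in $Z$ to true falsifies exactly the clauses in $N(Z)$. The complete bigraph is an interval completion of $F_H$, and its faults are the edges of $H$.

\begin{lemma}\label{count}
Let $H$ have $h\ge2$ vertices, let $t=t(H)$, and let $p$ be the $\ps$-width of $F_H$. Then $\mu(H)\le16h^2p^2\,32^t$.
\end{lemma}

\begin{proof}
Fix a tree of width $p$. It has fewer than $2h$ edges. Call a maximal biclique $(A,B)$ \emph{big} if $|B|\ge3t+3$. For a big biclique, some edge of the tree has at least a third of $B$ in each of its parts $V_1,V_2$. Since $|B\cap V_2|>t$, the set $N(B\cap V_2)\cap V_1$ has at most $t$ elements. It is the set of clauses falsified by an assignment in a crossing subformula, so it is one of at most $p$ sets. It contains $A\cap V_1$. Given the edge, there are thus at most $p2^t$ choices for $A\cap V_1$, and likewise for $A\cap V_2$. So there are at most $2hp^24^t$ big bicliques.

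If $H$ has fewer than $3t+3$ variables, then $\mu(H)\le2^{3t+2}$ and we are done. Otherwise let $(A,B)$ be a maximal biclique that is not big. Start with the set of all variables, and intersect it with the neighborhoods of the clauses of $A$, one at a time. Each set in this sequence is the variable side of a maximal biclique. Let $B'$ be the last one with at least $3t+3$ elements, and let $c$ be the next clause. Then $B\subseteq B'\cap N(\{c\})$, a set of at most $3t+2$ elements. Hence
\[
\mu(H)\le2hp^24^t\,(1+h2^{3t+2})\le16h^2p^2\,32^t.\qedhere
\]
\end{proof}

To prove Theorem~\ref{width}(b), let $H'$ be a subgraph of $H$ with $\mu(H')=\lambda(H)=:\lambda$. By choosing $\gamma$ small, we may assume that $\lambda$ is large. Put $t=t(H')$. If $t\le(\log\lambda)/10$, then Lemma~\ref{count} shows that $F_{H'}$ has $\ps$-width at least $\lambda^{1/4}/(4h)$. Otherwise take $\psi_t$ from Lemma~\ref{bova}, with the complete bigraph as its completion. Its faults fit in $K_{t,t}$ and hence in $H$, and its $\ps$-width is $2^{\Omega(t)}=\lambda^{\Omega(1)}$.

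\section{Proofs of Theorems \ref{embed} and \ref{hard}}\label{s:hard}

Both proofs use the same construction. Let $X_1,\dots,X_r$ be disjoint nonempty sets of variable vertices of $H$. A \emph{transversal} consists of one element from each $X_i$. We identify it with the assignment of $X=\bigcup_iX_i$ that makes exactly these elements true. A labeling of the clause vertices by a set $J$ is \emph{full} if every transversal has a common neighbor with each label in $J$.

\begin{lemma}\label{gadget}
Suppose we are given a full labeling and, for each $j\in J$, a set of transversals of the form $Y_j=Y_{j,1}\times\dots\times Y_{j,r}$. In polynomial time we can construct a formula whose models are the transversals outside $\bigcup_jY_j$, together with an interval completion whose faults fit in $H$.
\end{lemma}

\begin{proof}
Define a subgraph $H'$ of $H$ with variable side $X$ and all clause vertices. Keep an edge of $H$ between $x\in X_i$ and a clause with label $j$ exactly when $x\in Y_{j,i}$. As the labeling is full, a transversal has a common neighbor in $H'$ if and only if it lies in some $Y_j$. So it satisfies $F_{H'}$ if and only if it lies in none.

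For each $X_i=\{z_1,\dots,z_u\}$, add the clause $z_1\vee\dots\vee z_u$ and the clauses
\[
\neg z_a\vee z_{a+1}\vee\dots\vee z_{b-1}\vee\neg z_b\qquad(1\le a<b\le u).
\]
These say that exactly one variable of $X_i$ is true. Place the variables as points on a line, one set $X_i$ after another. Each added clause consists of consecutive points and needs no faults. Give each clause of $F_{H'}$ an interval containing all points. The faults are then the edges of $H'$.
\end{proof}

The main task is to find a full labeling in an arbitrary pattern. An \emph{$s$-box} is a pair $(U,r)$, where $1\le r\le s$ and $U$ is a set of at least $r2^{\lceil s/r\rceil}$ variable vertices, any $r$ of which have at least $2s^2$ common neighbors. Sets of this kind are usually found by dependent random choice \cite{FS}. We have no assumption on density, and use an encoding argument instead.

\begin{lemma}\label{box}
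Let $s\ge2$. If $H$ has at most $2^s$ vertices and contains neither $K_{s,s}$ nor an $s$-box, then $\log\mu(H)=\bigoh(s\log s)$.
\end{lemma}

\begin{proof}
We describe an arbitrary maximal biclique $(A,B)$ with $\bigoh(s\log s)$ bits, using two facts.

First, a minimal set $A'\subseteq A$ with $N(A')=B$ has fewer than $2s$ elements. Indeed, for each $c\in A'$, minimality gives a variable $x_c$ adjacent to every clause of $A'$ except $c$. If $|A'|\ge2s$, then $s$ of these clauses and the variables $x_c$ of $s$ others form $K_{s,s}$. Symmetrically, some $B'\subseteq B$ with $|B'|<2s$ has $N(B')=A$.

Second, every set $U$ of $u\ge4s^2$ variables has a subset $R$ of size $r=\lceil2s/\log u\rceil$ with $|N(R)|<2s^2$. Otherwise $(U,r)$ would be an $s$-box, since $r\le s$ and $r2^{\lceil s/r\rceil}\le2s\sqrt u\le u$.

Write $A'=\{c_1,\dots,c_g\}$, and let $U_i=N(\{c_1,\dots,c_i\})$ for $0\le i\le g$. These sets decrease to $U_g=B$. Divide the indices $i$ with $|U_i|\ge4s^2$ into maximal runs on which $\lfloor\log\log|U_i|\rfloor$ is constant. There are at most $1+\log s$ runs. We record $g$ and the endpoints of the runs, and then describe the runs in order.

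For a run from $i$ to $j$, first record $c_i$ if $i>0$, using $s$ bits. Together with the earlier clauses, this determines $U_i$. Next record a set $R\subseteq U_j$ given by the second fact, as a list of elements of $U_i$. Within a run we have $\log|U_i|<2\log|U_j|$, so
\[
|R|\log|U_i|\le\Big(\frac{2s}{\log|U_j|}+1\Big)\,2\log|U_j|\le6s .
\]
Thus $R$ takes $\bigoh(s)$ bits. The clauses $c_{i+1},\dots,c_j$ all lie in $N(R)$, so each of them takes only $\bigoh(\log s)$ bits. Since $g<2s$, all runs together take $\bigoh(s\log s)$ bits.

If the last run ends at $g$, we have described $B$. Otherwise let $i$ be the first index with $|U_i|<4s^2$. Record $c_i$ if $i>0$, and then record $B'$ as a list of elements of $U_i$. This takes $\bigoh(s\log s)$ further bits and determines $A=N(B')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{embed}]
Apply Lemma~\ref{box} to a subgraph of $H$ with $\lambda(H)$ maximal bicliques. For large enough $C$, it shows that $H$ contains $K_{s,s}$ or an $s$-box. In particular $s\le h$. In the first case take $F=\psi$, with the complete bigraph as its completion.

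In the second case let $(U,r)$ be the box. Split the variables of $\psi$ into $r$ groups of size at most $\lceil s/r\rceil$. Choose disjoint sets $X_1,\dots,X_r\subseteq U$, with the elements of $X_i$ standing for the assignments of the $i$th group. The $2^s$ transversals then correspond to the assignments of $\psi$.

Give each clause vertex an independent uniform label in $\{1,\dots,s\}$. The probability that the labeling is not full is at most
\[
s2^s(1-1/s)^{2s^2}\le s2^se^{-2s}<1 .
\]
So a full labeling exists. It forms the advice, together with $H$ and the sets $X_i$. Let $Y_{j,i}$ consist of the elements of $X_i$ whose partial assignments do not satisfy the $j$th clause of $\psi$. Then $Y_j$ corresponds to the assignments falsifying that clause, and Lemma~\ref{gadget} gives a formula $F$ satisfying (a).

For (b) we may assume that $F$ is satisfiable. Take a DNNF for $F$. Delete the gates that compute the constant false, and then the gates with no path to the output. A \emph{proof tree} starts at the output and follows all inputs of each $\wedge$-gate and one input of each $\vee$-gate. The circuit is the disjunction, over its proof trees, of the conjunctions of their leaves. In a DNNF no proof tree mentions a variable twice, so making its positive literals true and all other variables false gives a model. Therefore the positive literals of a proof tree form a transversal, and the transversals arising in this way are exactly the models of $F$.

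It follows that no $\wedge$-gate has two inputs that both lead to positive literals from the same $X_i$, since some proof tree would contain both. Now replace each negative literal by true, and each positive literal by the conjunction of literals describing its partial assignment. The result is again a DNNF. It computes $\psi$, and its size has grown by $\bigoh(hs)$.
\end{proof}

For Theorem~\ref{hard} we need an explicit pattern with a full labeling and no large balanced biclique. We use norm graphs, in the spirit of Lin's hardness proof for \textsc{Biclique} \cite{Lin}. Let $q$ be a prime and $d\ge2$. Let $K$ be the field with $Q=q^d$ elements, and let $\Nm\colon K\to\mathbb F_q$ be the norm. We need two known results.
\begin{itemize}
\item For distinct $b_1,\dots,b_d\in K$, at most $d!$ elements $z$ satisfy $\Nm(z+b_i)=1$ for all $i$ \cite{KRS}.
\item Let $\chi$ be a multiplicative character of $K$ of order $e>1$. Let $f$ be a monic polynomial of positive degree, with at most $k$ distinct roots in its splitting field, that is not an $e$th power. Then $|\sum_{z\in K}\chi(f(z))|\le(k-1)\sqrt Q$. This is Weil's bound \cite[Theorem 5.41]{LN}.
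\end{itemize}

\begin{proof}[Proof of Theorem~\ref{hard}]
We reduce from \textsc{Multicolored Clique}, which is $W[1]$-hard in $r$ \cite{FHRV}. The input is a graph on $v$ vertices, partitioned into nonempty sets $X_1,\dots,X_r$. The question is whether some transversal is a clique.

Choose a prime $q\ge25$ with $(q-1)^r\ge v^2$ and $q=\bigoh(v^{2/r})$, and let $d=5r$. Then $Q=2^{\bigoh(r)}v^{10}$. Identify the vertices of the input with distinct elements of $K$, and fix $r$ further elements $a_1,\dots,a_r$. The variable side of $H$ is $\bigcup_iX_i$, and its clause side is a copy of $K\setminus\{-a_1,\dots,-a_r\}$. Join a variable $x$ to a clause $z$ if $\Nm(z+x)=1$. By the first result above, $H$ has no $K_{t,t}$ for $t=(5r)!+1$. Give $z$ the label
\[
\big(\Nm(z+a_1),\dots,\Nm(z+a_r)\big)\in(\mathbb F_q^*)^r .
\]

To show that this labeling is full, let $k=2r$. It suffices to prove that for distinct $b_1,\dots,b_k\in K$ and any $u_1,\dots,u_k\in\mathbb F_q^*$, some $z$ has $\Nm(z+b_i)=u_i$ for all $i$. Let $e=q-1$, let $\chi_0$ be a character of $\mathbb F_q^*$ of order $e$, and let $\chi=\chi_0\circ\Nm$. The norm is onto, so $\chi$ has order $e$. The number of solutions is
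\[
\frac1{e^k}\sum_{z\notin\{-b_1,\dots,-b_k\}}\ \prod_{i=1}^k\ \sum_{j=0}^{e-1}\Big(\frac{\chi(z+b_i)}{\chi_0(u_i)}\Big)^j .
\]
Expand the product. The term with all exponents zero sums to $Q-k$. By Weil's bound, each other term sums to at most $(k-1)\sqrt Q+k$ in absolute value. As $k\le\sqrt Q$, the number of solutions is at least
\[
Q/e^k-k\sqrt Q>q^{3r}-2rq^{5r/2}>0,
\]
where the last step uses $q^{r/2}\ge5^r>2r$.

There are at least $v^2$ labels. Give each non-adjacent pair of input vertices from different parts its own label $j$, and let $Y_j$ be the set of transversals containing that pair. For the remaining labels let $Y_j=\emptyset$. Lemma~\ref{gadget} yields, in time $2^{\bigoh(r)}v^{\bigoh(1)}$, a formula whose models are the multicolored cliques, with an interval completion whose faults fit in $H$.
\end{proof}

\section{Discussion}

The effect of faults on an interval or $\beta$-acyclic formula depends little on how many there are, or on which side they are counted. In the worst case it is governed by the number of maximal bicliques they can form. Some questions remain.

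\begin{itemize}
\item Can the factor $\log\log\lambda$ be removed from Theorem~\ref{embed}? We have located the polynomial threshold for $\ps$-width, but only the quasi-polynomial threshold for DNNF size and, conditionally, for running time. A lossless embedding would show that polynomial $\lambda$ is also necessary for DNNFs of polynomial size.

\item Our algorithm needs a completion or two suitable orders. Recognizing $1$-interval bigraphs is already NP-hard \cite{GPST}, but an approximation would be enough here. If a formula has a $k$-degenerate set of faults, can a completion with $\lambda\le f(k)(m+n)^{\bigoh(1)}$ be found in fixed-parameter time?

\item Faults at clauses cost $2^k$ in Corollary~\ref{times}, while faults at variables cost $16^k$. We have not optimized the second base. Can both be $2$?
\end{itemize}

\end{document}
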